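# A Short Proof of the Dynamic Regret Bound for Time-of-Arrival-Based Target Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online gradient descent (OGD) follows a moving target at the cost of one gradient evaluation per time step. For the non-convex least-squares losses built from time-of-arrival (TOA) measurements, Pun and So bounded the dynamic regret of OGD by confining its iterates to regions of strong convexity. We give a short, self-contained proof of their theorem in two steps. First, we obtain all the required geometry from the parallel axis inequality for the anchors. Applied at one point, it locates the maximum-likelihood estimate. Applied at another, it gives strong convexity. No auxiliary estimator or matrix perturbation argument is needed. Second, we deduce both the confinement and the regret bound from one scalar recursion. The published bound contains two slips in its constants. We correct them and show by example that both corrections are necessary.**

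## I. Introduction

Locating a moving object from its distances to fixed anchors is a basic task in robotics and indoor positioning. When the distances come from time-of-arrival (TOA) measurements with Gaussian noise, the maximum-likelihood (ML) estimate minimizes a non-convex least-squares loss. Instead of solving this problem at every time step, one can take a single gradient step per round. This is *online gradient descent* (OGD), and its total excess loss over the ML estimates is its *dynamic regret*.

For strongly convex losses, Mokhtari et al. [3] bounded the dynamic regret of OGD by the path length of the minimizers. Pun and So [1, Theorem 2] carried this over to the TOA loss, following related work on time differences of arrival [4]. They locate the ML estimate by comparing both it and the true location with an auxiliary linear least-squares estimator. They then prove local strong convexity by perturbing the Hessian, using an eigenvalue formula for differences of rank-one matrices and an estimate for normalized vectors. Finally, they invoke a convergence theorem for gradient descent and the regret bound of [3]. The journal version [2], which treats the cumulative tracking error, shortens this last part and retains the two static results. Their later paper [5] studies global strong convexity under conditions on the configuration and the noise.

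Our contribution is a proof in which *the two static results follow from the same inequality*. The second moment of the anchors about any point is at least their second moment about their centroid. At the midpoint of the true location and the ML estimate, this bounds the estimation error. At a point where we want the Hessian, it bounds the leading term of that Hessian directly. The auxiliary estimator and both perturbation lemmas therefore disappear. The dynamic part then needs only the mean value inequality and a scalar recursion.

Several ingredients are known. Differencing squared ranges is classical [6] and also underlies [1, Proposition 1]. The centered scatter matrix of the anchors is used by Calafiore [7] for set-membership localization. Our contraction estimate is the textbook one [8, Section 1.4], applied to tracking in [9], and our induction and summation follow [2], [3]. We also obtain a bound in terms of squared displacements, of a type known for strongly convex losses [10], [11].

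Section II sets up the problem, Section III states the static results, and Section IV proves the regret bound and recovers the formulation of [1]. Section V justifies the two corrections. The static results are proved in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball with center $x$ and radius $r$.

## II. Problem Formulation and Preliminaries

Fix anchors $a_1,\dots,a_m\in\mathbb R^n$ whose differences span $\mathbb R^n$. Put $d_i(x):=\|x-a_i\|$ and $d(x):=(d_1(x),\dots,d_m(x))$. At time $t=0,\dots,T$, the target is at a point $x_t^\star$ other than an anchor, and we observe $r^t=d(x_t^\star)+w^t$. The loss is
$$f_t(x):=\|d(x)-r^t\|^2,$$
and $\hat x_t$ denotes any global minimizer of $f_t$. As in [1], the initial location is known, so $w^0=0$ and $\hat x_0=x_0^\star$, and we assume
$$\|w^t\|\le\omega:=c_0\sqrt m\,\sigma,\qquad t=1,\dots,T. \tag{1}$$
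For independent $\mathcal N(0,\sigma^2)$ noise and $c_0>1$, Gaussian concentration gives (1) with probability at least $1-Te^{-m(c_0-1)^2/2}$. Everything below is deterministic given (1).

The OGD iterates and their dynamic regret are
$$x_0=x_0^\star,\qquad x_{t+1}=x_t-\eta_t\nabla f_t(x_t),\qquad \operatorname{regret}(T):=\sum_{t=1}^T\big(f_t(x_t)-f_t(\hat x_t)\big).$$

Let $\bar a$ be the centroid of the anchors, and define $s>0$ by
$$s^2:=\lambda_{\min}\Big(\sum_{i=1}^m(a_i-\bar a)(a_i-\bar a)^\top\Big).$$
This eigenvalue is positive by the spanning assumption.

**Fact 1 (parallel axis inequality):** For all $z,h\in\mathbb R^n$,
$$\sum_{i=1}^m\big((z-a_i)^\top h\big)^2\ge s^2\|h\|^2. \tag{2}$$

*Proof:* Since $\sum_i(\bar a-a_i)=0$, the left side equals $\sum_i((\bar a-a_i)^\top h)^2+m((z-\bar a)^\top h)^2$. ∎

## III. Local Strong Convexity of the Static TOA Loss

In this section the time is fixed and omitted from the notation. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest of the distances $d_i(x^\star)$. The first use of (2) locates the ML estimate.

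**Proposition 1:** If $\|w\|\le\omega$, then
$$\|\hat x-x^\star\|\le E:=\frac{2\omega(D_{\max}+\omega)}{s}.$$

In the notation of [1], $E=K_1\sqrt m\,\sigma+K_2m\sigma^2$ with $K_1=2c_0D_{\max}/s$ and $K_2=2c_0^2/s$. The second use of (2) gives the strong convexity region.

**Theorem 1:** Suppose that $\|w\|\le\omega$, and set
$$\gamma:=\frac{s^2}{D_{\max}^2},\qquad R:=\frac{\gamma D_{\min}}{4m}-c_0\sigma .$$
At every $x$ with $\|x-x^\star\|\le R$, the loss $f$ is smooth and
$$\tfrac{\gamma}{2}I\preceq\nabla^2f(x)\preceq 3mI.$$
In particular, this holds on $B(\hat x,\Theta)$ whenever $\Theta:=R-E>0$.

Theorem 1 suffices for the regret bound. The radii in [1], [2] are expressed through a different quantity,
$$\lambda:=\lambda_{\min}\Big(\sum_{i=1}^m u_iu_i^\top\Big),\qquad u_i:=\frac{x^\star-a_i}{d_i(x^\star)}.$$
By (2), $0<s^2/D_{\max}^2\le\lambda\le m$. The following optional remark shows that the dependence on $\lambda$ can be retained.

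**Remark 1:** Theorem 1 also holds with $\gamma:=\lambda$ and lower bound $\frac{\lambda}{20}I$. For the same $E$, the resulting $\Theta$ exceeds the radius in [2, Theorem 1]. Either choice of $\gamma$ may be used below.

## IV. Dynamic Regret of OGD for TOA-Based Tracking

We now attach the time index to the quantities of Section III. For $t=1,\dots,T$, choose any radius $0<\epsilon_t\le\Theta_t$ and put $B_t:=B(\hat x_t,\epsilon_t)$. By Theorem 1, there are $\mu,L,G>0$ such that
$$\mu I\preceq\nabla^2f_t\preceq LI\quad\text{and}\quad\|\nabla f_t\|\le G\qquad\text{on } B_t,\quad t=1,\dots,T. \tag{3}$$
We allow any constants satisfying (3), which is equivalent to [1, (6)–(8)], and any step sizes $0<\eta_t\le2/(\mu+L)$. Define
$$\eta:=\min_{1\le t\le T}\eta_t,\qquad q:=1-\mu\eta\in[0,1),\qquad S_t(q):=\sum_{k=0}^{t-1}q^k,$$
$$v_t:=\|x_{t+1}^\star-x_t^\star\|,\qquad v:=\max_{0\le t<T}v_t,\qquad E:=\max_{1\le t\le T}E_t,\qquad b:=v+2E,$$
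and let $e_t:=\|x_t-\hat x_t\|$.

The map $x\mapsto x-\eta_t\nabla f_t(x)$ fixes $\hat x_t$. On $B_t$, its Jacobian is symmetric with eigenvalues in $[1-\eta_tL,\,1-\eta_t\mu]\subseteq[-q,q]$. If $x_t\in B_t$, the mean value inequality therefore gives $\|x_{t+1}-\hat x_t\|\le qe_t$. Proposition 1 gives $\|\hat x_{t+1}-\hat x_t\|\le v_t+2E$, so
$$e_{t+1}\le qe_t+v_t+2E. \tag{4}$$
This also holds for $t=0$, because $x_1=x_0=x_0^\star$ and $e_0=0$.

**Proposition 2:** Suppose that
$$\epsilon_t\ge S_t(q)\,b,\qquad t=1,\dots,T. \tag{5}$$
Then the iterates are well defined, and $e_t\le S_t(q)b$ and $x_t\in B_t$ for $t=1,\dots,T$.

*Proof:* Assume that $e_t\le S_t(q)b$ and that (4) holds at time $t$, as is the case for $t=0$. Then
$$e_{t+1}\le(qS_t(q)+1)b=S_{t+1}(q)b\le\epsilon_{t+1}.$$
Hence $x_{t+1}\in B_{t+1}$, so the next gradient exists and (4) holds at the next step. ∎

We can now prove the main result.

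**Theorem 2:** Assume (5). Then $x_t\in B_{t+1}$ for every $0\le t<T$ with $\epsilon_{t+1}\ge(1+S_t(q))b$. Moreover,
$$\operatorname{regret}(T)\le\min\left\{\frac{G}{1-q}\sum_{t=0}^{T-1}(v_t+2E),\ \ \frac{L}{2(1-q)^2}\sum_{t=0}^{T-1}(v_t+2E)^2\right\}. \tag{6}$$

*Proof:* The first claim follows from $\|x_t-\hat x_{t+1}\|\le e_t+b$ and Proposition 2. For the second, let $e:=(e_1,\dots,e_T)$ and $y:=(v_t+2E)_{t=0}^{T-1}$. Since $e_0=0$, taking $\ell_p$ norms in (4) gives $\|e\|_p\le q\|e\|_p+\|y\|_p$, that is,
$$\|e\|_p\le\frac{\|y\|_p}{1-q},\qquad p=1,2.$$
As $x_t\in B_t$ and $\nabla f_t(\hat x_t)=0$, (3) gives $f_t(x_t)-f_t(\hat x_t)\le\min\{Ge_t,\frac L2e_t^2\}$. Summing over $t$ proves (6). ∎

Suppose that the target stays in a compact set that avoids the anchors and that the step size is constant. Then the constants, and the noise level and speed that guarantee (5), can be chosen independently of $T$.

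It remains to translate Theorem 2 into the notation of [1]. That paper asserts the existence of constants $N,\Lambda_t>0$ and, for a clearance parameter $\zeta>0$, works with the positive radii
$$\epsilon_t=\min\Big\{E+\zeta,\ \frac{\Lambda_t\lambda_t-c_0m\sigma}{N+m}-E_t\Big\}. \tag{7}$$
We may take any $N>0$ and $\Lambda_t:=\gamma_tD_{\min,t}/(4\lambda_t)$, which is simply $D_{\min,t}/4$ under Remark 1. Indeed, $\Theta_t=(\Lambda_t\lambda_t-c_0m\sigma)/m-E_t$, so $\epsilon_t\le\Theta_t$. For $t\ge1$, put
$$\rho:=\Big(1-\frac{2\eta\mu L}{\mu+L}\Big)^{1/2},\qquad Q_t:=\big((1+\rho)S_t(\rho)+1\big)E+\big(S_{t-1}(\rho)+1\big)v.$$
Here $Q_t$ is the error bound of [1, Proposition 2], with $v_0$ included in $v$ as in its proof. The standing assumption there, that the noise and the displacements are sufficiently small, serves to ensure $Q_t\le\epsilon_t$.

**Corollary 1 ([1, Theorem 2], with corrected constants):** Take the radii (7) and suppose that $Q_t\le\epsilon_t$ for $t=1,\dots,T$. Then $x_0\in B_1$. For $1\le t<T$, we have $x_t\in B_{t+1}$ whenever conditions (10) and (11) of [1] hold, namely
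$$\Lambda_{t+1}\lambda_{t+1}\ge(N+m)(Q_t+3E+v)+c_0m\sigma,\qquad \zeta\ge Q_t+E+v. \tag{8}$$
With $\nu:=\max_{1\le t\le T}(1-\mu\eta_t)^{1/2}$,
$$\operatorname{regret}(T)\le\frac{G}{1-\nu}\left[\Big(\sum_{t=1}^{T-1}v_t+2TE\Big)+(3E+v_0)\right]. \tag{9}$$

*Proof:* We have $\rho^2-q^2=\eta\mu^2\big(\frac{2}{\mu+L}-\eta\big)\ge0$. Also,
$$(1+\rho)S_t(\rho)+1=2S_t(\rho)+\rho^t,\qquad S_{t-1}(\rho)+1\ge S_t(\rho).$$
Hence $Q_t\ge S_t(\rho)b\ge S_t(q)b$. This gives (5), and in particular $\epsilon_1\ge b$. Conditions (8) give $\epsilon_{t+1}\ge Q_t+b\ge(1+S_t(q))b$. All claims now follow from Theorem 2 and $q\le\sqrt q=\nu$. ∎

The bound printed as [1, (12)] is
$$\frac{G}{1-\nu}\left[(3E+v_0)\Big(\sum_{t=1}^{T-1}v_t+2TE\Big)+1\right], \tag{10}$$
with a minimum over $t$ in the definition of $\nu$. It differs from (9) in this minimum and in the interchange of the coefficients $1$ and $3E+v_0$. The interchange already appears in the arXiv version of [3, Theorem 1]. A small factor in front of the path length is nevertheless available, since the second bound in (6) is at most
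$$\frac{L\,(2E+v)}{2(1-q)^2}\Big(\sum_{t=0}^{T-1}v_t+2TE\Big).$$

## V. Examples

Two examples show that both corrections are needed. Take $n=1$, anchors $\pm1$, $\sigma=0$, and a target confined to $[0,\ell]$ with $0<\ell\le1/4$. Then $E=0$ and $f_t(x)=2(x-x_t^\star)^2$ on $(-1,1)$. With $\zeta=1/2$, we may use $\mu=2$, $L=4$ and $G=2$. The radii (7) are bounded away from zero uniformly in $\ell$ and $T$. In both examples $v\le\ell$ and $Q_t\le4\ell$, so the hypotheses of Corollary 1, including (8), hold for a small $\ell$ independent of $T$.

*Example 1.* Let $\eta_t\equiv1/4$, so that $x_{t+1}=x_t^\star$ and $\rho=1/\sqrt3$. Let $x_0^\star=x_1^\star=0$, and let the target then alternate between $\ell$ and $0$. The regret is $2\ell^2(T-1)$, whereas (10) equals the constant $G/(1-\nu)$. Thus (10) fails for large $T$.

*Example 2.* Let $x_t^\star=t\ell/T$, $\eta_0=\eta_1=1/4$, and $\eta_t=1/(4T^2)$ for $t\ge2$. Then $x_2=\ell/T$ and each later step has length at most $\ell/T^2$, so $x_t\le2\ell/T$ throughout. The regret is at least $2\ell^2T^{-2}\sum_{t=2}^T(t-2)^2$, which grows linearly in $T$. If $\nu$ were the minimum, namely $1/\sqrt2$, the right side of (9) would stay bounded.

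By continuity, both failures persist for fixed large $T$ and small $\sigma>0$. One could instead read "sufficiently small" in [1] as allowing the total $\sum_t(v_t+2E)$ to be as small as desired. Under that reading, (10) follows from (6) as well: once the total is at most $1-q$, the regret is at most $G$.

## VI. Conclusion and Future Work

The geometric input to the regret bound of Pun and So reduces to the parallel axis inequality, which controls both the ML error and the curvature of the loss. A scalar recursion then gives the theorem for the full range of step sizes in [1]. It would be useful to know whether a comparable inequality shortens the analysis of the time-difference-of-arrival loss in [4].

## Appendix

*Proof of Proposition 1:* Since $f(\hat x)\le f(x^\star)\le\omega^2$, both $d(\hat x)$ and $d(x^\star)$ lie within $\omega$ of $r$. Hence $\|d(\hat x)-d(x^\star)\|\le2\omega$. With $h:=\hat x-x^\star$ and $z:=(\hat x+x^\star)/2$,
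$$(z-a_i)^\top h=\frac{d_i(\hat x)+d_i(x^\star)}{2}\,\big(d_i(\hat x)-d_i(x^\star)\big).$$
The first factor on the right is at most $D_{\max}+\omega$. Thus (2) gives $s\|h\|\le2\omega(D_{\max}+\omega)$. ∎

*Proof of Theorem 1:* Let $\|x-x^\star\|\le R$. Since $\gamma\le m$, we have $R\le D_{\min}/4$, so
$$\tfrac34d_i(x^\star)\le d_i(x)\le\tfrac54d_i(x^\star). \tag{11}$$
In particular, $f$ is smooth at $x$. Fix a unit vector $h$. The first and second derivatives of $d_i$ at $x$ in the direction $h$ are $c_i:=(x-a_i)^\top h/d_i(x)\in[-1,1]$ and $(1-c_i^2)/d_i(x)$. Therefore
$$\tfrac12h^\top\nabla^2f(x)h=\sum_{i=1}^mc_i^2+\sum_{i=1}^m\frac{d_i(x)-r_i}{d_i(x)}(1-c_i^2). \tag{12}$$
By (2) at $z=x$ and (11), the first sum lies between $\frac{16}{25}\gamma$ and $m$. Since $|d_i(x)-r_i|\le R+|w_i|$ and $\sum_i|w_i|\le c_0m\sigma$, the second sum has absolute value at most
$$\frac{m(R+c_0\sigma)}{\frac34D_{\min}}=\frac\gamma3.$$
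The Hessian bounds follow from $2(\frac{16}{25}-\frac13)>\frac12$ and $2(m+\frac\gamma3)<3m$. Finally, $B(\hat x,\Theta)\subseteq B(x^\star,R)$ by Proposition 1. ∎

*Proof of Remark 1:* With $\gamma=\lambda$, only the lower bound on the first sum in (12) changes. By (11),
$$|c_i|\ge\frac45\left|u_i^\top h+\frac{(x-x^\star)^\top h}{d_i(x^\star)}\right|.$$
The triangle inequality in $\mathbb R^m$, together with $R\le\lambda D_{\min}/(4m)$ and $\lambda\le m$, gives
$$\Big(\sum_{i=1}^mc_i^2\Big)^{1/2}\ge\frac45\Big(\sqrt\lambda-\frac{\sqrt m\,R}{D_{\min}}\Big)\ge\frac35\sqrt\lambda .$$
The lower bound follows from $2(\frac9{25}-\frac13)>\frac1{20}$.

The radius in [2, Theorem 1] is $\kappa=\delta\lambda/(10m)-E-4c_0\sigma/5$, where $\delta<D_{\min}$. If $\kappa>0$, then $c_0\sigma<\lambda D_{\min}/(8m)$, and so $\Theta-\kappa\ge3\lambda D_{\min}/(20m)-c_0\sigma/5>0$. ∎
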